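# The rising part of the network community profile can be computed exactly

Claude

*Autonomous unpublished manuscript*

**Abstract.** The network community profile records the smallest conductance of a vertex set of each size. In many real networks it falls and then rises. Computing it is NP-hard, so it is estimated from above by heuristics and from below by semi-definite programs, and the two estimates do not meet. We show that the rise itself makes the problem tractable. Suppose that every set of volume between $v/2$ and $v$ has conductance at least $H$. In polynomial time we find nested, exactly optimal sets that trace the convex envelope of cut size against volume, up to volume $v$ and slope $\Omega(H/\log n)$. When $v$ is half the graph, the slope improves to $\Omega(H/\sqrt{\log n})$ or $\Omega(H^2)$, and slope $\Omega(H/\log^5 n)$ takes almost-linear time. In particular, minimum conductance can be computed exactly whenever the profile ends a factor $O(\sqrt{\log n})$ above its lowest point. Certifying the optimum under an asymptotically smaller rise would improve the best known approximation of conductance, and exactness between the corners of the envelope is NP-hard.

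## 1 Introduction

A widely reproduced observation about social and information networks is that their best communities are small. Leskovec, Lang, Dasgupta and Mahoney [15] expressed this through the *network community profile* (NCP), which plots the least conductance of a set against its size. The typical plot descends to a minimum at a modest size and then climbs, often by orders of magnitude.

These plots come from heuristic searches, so they are only upper bounds. Huang, Seshadhri and Gleich [12] supplied lower bounds. They identified the rising part of the NCP with $\mu$-conductance, the least conductance of a set holding at least a $\mu$ fraction of the volume, and relaxed it to a semi-definite program (SDP). Their bounds confirm the upward trend. However, a gap to the measured curve remains, and each size needs its own SDP.

On general graphs a gap is unavoidable. The best known approximation ratio for conductance is $O(\sqrt{\log n})$ [4], and a recent preprint shows that the closely related uniform sparsest cut problem is NP-hard to approximate within any constant [19]. But the graphs of interest here have a special feature, which suggests a question.

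> *If the profile of a graph rises, can we use the rise to compute the profile exactly?*

**Main contributions.**

1. We prove that the answer is yes, at every corner of the convex envelope of the profile up to a slope determined by the height of the rise (Theorem 1). The algorithm runs on every graph and reports the range in which it is exact. It assumes no random model and no uniqueness or stability of the optimum. Between corners, it determines $\mu$-conductance in that range to within a factor 2 on each axis (Lemma 2).
2. We show that one dual solution of the SDP in [12], at the single value $\mu=1/8$, gives exact answers at all slopes below a constant multiple of its value. With a polylogarithmic rise, no SDP is needed and the whole computation takes $m^{1+o(1)}$ time.
3. We also handle profiles that rise at a constant fraction of the volume and then fall again (Theorem 8). This gives exact minimum conductance unless every optimal cut is nearly a bisection. Arora, Ge and Sinop [3] obtained a $(1+\varepsilon)$-approximation when *all* small sets expand well. We need expansion only in one range of sizes.
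4. We prove two limits (Section 5). The required rise cannot be reduced without improving the approximation of conductance, and the restriction to corners is necessary unless $\mathrm P=\mathrm{NP}$.

**High-level outline.** Corners of the envelope minimize $\partial S-\sigma\operatorname{Vol}(S)$ subject to a bound on $\operatorname{Vol}(S)$. Without that bound, this is a minimum cut problem. So it suffices to find a set of small volume that *contains* a minimizer.

If the profile rises, an approximation algorithm splits the graph into a small periphery and an expanding core. An optimal set lies mostly in the periphery, but it may use some core vertices, and we do not know which. The usual remedy is to place weak sinks throughout the core and compute a flow [2, 20]. The sinks penalize the core vertices in the optimal set, so the result is only approximate.

We instead compute a minimum-cost flow in which the first third of each edge's capacity is free. Its dual assigns an integer height to every vertex. We remove the sinks at positive height and repeat. The rise keeps the region of positive height small. When the process stops, all sinks lie at height zero, where every edge has spare capacity. We prove that this region is itself an expander, so its spare capacity pays for the entire penalty. A level set of the heights is then exactly optimal.

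## 2 Preliminaries and Technical Setting

Let $G=(V,E)$ be connected and undirected, without loops, with $n\ge3$ vertices and $m$ edges. The edge weights $A_{ij}$ are positive integers bounded by a polynomial in $n$. Let $d_i$ be the weighted degree, $\operatorname{Vol}(S)=\sum_{i\in S}d_i$, and $M=\operatorname{Vol}(V)$. Write $e(S,T)$ for the total weight between disjoint sets and $\partial S=e(S,\bar S)$. The conductance of $S$ is
$$\phi(S)=\frac{\partial S}{\min\{\operatorname{Vol}(S),\operatorname{Vol}(\bar S)\}}.$$
For $0<x\le v\le M/2$, put
$$\phi[x,v]=\min\{\phi(S): x\le \operatorname{Vol}(S)\le v\},$$
with value 1 if there is no such set. The conductance of the graph is $\phi(G)=\phi[1,M/2]$. Its $\mu$-conductance, as adapted in [12] from Lovász and Simonovits [16], is $\phi_\mu=\phi[\mu M,M/2]$. The *height of the profile at $v$* is
$$H(v)=\phi[v/2,v],\qquad\text{so that}\qquad H(M/2)=\phi_{1/4}.$$
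Guarantees that use randomized subroutines hold with high probability.

### 2.1 The convex envelope

For $\sigma\ge0$ define the submodular function
$$g_\sigma(S)=\partial S-\sigma\operatorname{Vol}(S).$$
An **exact profile up to volume $v$ and slope $\sigma_0\le1$** consists of sets and numbers
$$\emptyset=S_0\subsetneq S_1\subsetneq\dots\subsetneq S_k,\qquad 0=\tau_0<\tau_1<\dots<\tau_k\le\tau_{k+1}=\sigma_0,$$
such that $S_j$ minimizes $g_\sigma$ among all sets of volume at most $v$, for every $\sigma\in[\tau_j,\tau_{j+1}]$.

Geometrically, plot $(\operatorname{Vol}(S),\partial S)$ for all these sets and take the lower convex envelope. The $S_j$ trace its initial part, and the $\tau_j$ are its slopes. We call the $S_j$ *corners*.

### 2.2 Semi-definite lower bounds

Let $D=\operatorname{Diag}(d)$ and $L=D-A$, and put $a=\frac{\mu}{(1-\mu)M}$ and $b=\frac{1-\mu}{\mu M}$. A *dual point* of the SDP in [12] consists of scalars $\lambda,\beta$ and vectors $\gamma^+,\gamma^-\ge0$ such that
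$$L-\lambda D-\beta dd^{\mathsf T}-\operatorname{Diag}(\gamma^+-\gamma^-)\succeq0.$$
Its value is $\nu=\lambda+a\,\mathbf 1^{\mathsf T}\gamma^+-b\,\mathbf 1^{\mathsf T}\gamma^-$, and it certifies $\phi_\mu\ge\nu/2$. The low-rank method of [12] produces such a point after its eigenvalue correction. Huang and Gleich [11] proved a Cheeger inequality, with a quadratic loss, for the nonconvex spectral program underlying this SDP.

### 2.3 Flow-based cut improvement

One can minimize $\partial S/\operatorname{Vol}(S)$ exactly over the subsets of a *given* set by parametric flow [7, 10, 14]. It is also known that parametric minimizers of a submodular function solve size-constrained problems at their own sizes [18]. Andersen and Lang [2] and Orecchia and Zhu [20] allow the solution to leave the given set, at the price of an approximation factor. Our task is to construct a set for which the restriction loses nothing. The proof of Lemma 6 is related to the trimming argument of Saranurak and Wang [23].

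### 2.4 Approximation algorithms and structured instances

Approximation schemes for sparsest cut are known under a large higher eigenvalue [9] or strong small-set expansion [3]. Makarychev, Makarychev and Vijayaraghavan [17] solve stable instances of Max Cut exactly, and relate the stability required to the approximability of sparsest cut. Proposition 10 follows the pattern of their lower bound. We know of no earlier exact algorithm based on the shape of the NCP.

We use the following published results. For a weighted tree $\mathcal T$ with leaf set $V$, let $\operatorname{cut}_{\mathcal T}(S)$ be the least weight of tree edges separating $S$ from $\bar S$.

* **(T1)** For polynomially bounded integer vertex weights $w\ge0$, one can find in polynomial time a cut minimizing $\partial S/\min\{w(S),w(\bar S)\}$ within a factor $O(\sqrt{\log n})$ [4].
* **(T2)** Given $K\subseteq V$ and $\eta>0$, one can in polynomial time do one of two things: find a nonempty $T\subseteq K$ with $\operatorname{Vol}(T)\le\operatorname{Vol}(K)/2$ and $e(T,K\setminus T)\le\eta\operatorname{Vol}(T)$, or conclude that $e(T,K\setminus T)\ge\frac{\eta^2}{5}\min\{\operatorname{Vol}(T),\operatorname{Vol}(K\setminus T)\}$ for all $T\subseteq K$. This is Cheeger's inequality [6] for $G[K]$, with loops restoring the degrees.
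* **(T3)** One can find in polynomial time a distribution on polynomially many trees such that, for all $S$, each tree has $\partial S\le\operatorname{cut}_{\mathcal T}(S)$, and $\mathbb E\operatorname{cut}_{\mathcal T}(S)\le O(\log n)\,\partial S$ [21].
* **(T4)** One can find in time $m^{1+o(1)}$ one tree with $\partial S\le\operatorname{cut}_{\mathcal T}(S)\le O(\log^4 n)\,\partial S$ for all $S$ [22].
* **(T5)** Minimum-cost flow, maximum flow, and shortest paths with negative lengths take time $m^{1+o(1)}$ for polynomially bounded integer data [5].

## 3 Main Theorem

**Theorem 1.** *For every graph $G$, one can compute a number $\sigma_0$ and an exact profile up to volume $v$ and slope $\sigma_0$, with any of the following guarantees.*

| | Volume $v$ | Slope $\sigma_0$ | Time |
|---|---|---|---|
| (a) | any $v\le M/2$ | $\Omega(H(v)/\log n)$ | polynomial |
| (b) | $M/2$ | $\Omega(\phi_{1/4}/\sqrt{\log n})$ | polynomial |
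| (c) | $M/2$ | $\Omega(\phi_{1/4}^2)$ | polynomial |
| (d) | $M/2$ | $\nu/63$, given a rational dual point of value $\nu>0$ at $\mu=1/8$ | polynomial |
| (e) | $M/2$ | $\Omega(\phi_{1/4}/\log^5 n)$ | $m^{1+o(1)}$ |

The next lemma translates an exact profile into statements about the NCP. For $0<x\le v$, let $j$ be the largest index with $\operatorname{Vol}(S_j)\le x$, and define
$$B(x)=\frac{\partial S_j+\tau_{j+1}\,(x-\operatorname{Vol}(S_j))}{x}.$$

**Lemma 2.** *An exact profile has the following properties.*

1. *For $j\ge1$, $\phi(S_j)=\phi[\operatorname{Vol}(S_j),v]$. Thus every corner is a point of the true NCP.*
2. *If $\phi[1,v]<\sigma_0$, then $k\ge1$. Whenever $k\ge1$, the set $S_1$ has minimum conductance among sets of volume at most $v$.*
3. *For $0<x\le v$ and $0<\varepsilon<1$,*
$$\varepsilon\min\{\phi[(1-\varepsilon)x,v],\ \sigma_0\}\le B(x)\le\phi[x,v].$$
4. *If $x<x'\le v$ and $2\phi[x,v]<\phi[x',v]\le\sigma_0$, then some corner has volume in $(x/2,x')$.*

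*Proof.* Fix $x$ and the corresponding $j$, and put $\tau=\tau_{j+1}$. We have $g_\tau(S_j)\le g_\tau(\emptyset)=0$. If $x\le\operatorname{Vol}(S)\le v$, then
$$\phi(S)=\tau+\frac{g_\tau(S)}{\operatorname{Vol}(S)}\ge\tau+\frac{g_\tau(S_j)}{x}=B(x).$$
This gives the upper bound in (3), and taking $x=\operatorname{Vol}(S_j)$ gives (1).

If $k=0$, then $g_{\sigma_0}\ge0$ on all sets of volume at most $v$. If $k\ge1$, then both $\emptyset$ and $S_1$ minimize $g_{\tau_1}$. These facts give (2).

For the lower bound in (3), first suppose $\operatorname{Vol}(S_j)\ge(1-\varepsilon)x$. Since $\tau\ge\phi(S_j)$, we get $B(x)\ge\phi(S_j)\ge\phi[(1-\varepsilon)x,v]$. Otherwise $B(x)\ge\varepsilon\tau$, and either $\tau=\sigma_0$ or $\tau\ge\phi(S_{j+1})\ge\phi[x,v]\ge\phi[(1-\varepsilon)x,v]$.

If (4) failed, we would have $\operatorname{Vol}(S_j)\le x/2$, and hence $\phi[x,v]\ge\tau/2$. We would also have $j=k$ or $\operatorname{Vol}(S_{j+1})\ge x'$. In both cases $\tau\ge\phi[x',v]$, a contradiction. ∎

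For $v=M/2$, part (4) provides an exact value of $\mu$-conductance each time the curve more than doubles below $\sigma_0$. By part (2), there is an absolute constant $c>0$ such that a minimum conductance cut can be found in polynomial time whenever
$$\phi(G)\le c\,\max\{\phi_{1/4}/\sqrt{\log n},\ \phi_{1/4}^2\}.$$

The proof of Theorem 1 has three steps. We find a periphery, use it to solve the problem exactly at slope $\sigma_0$, and then obtain all smaller slopes by parametric flow.

### 3.1 A periphery for the graph

Call $R$ a **$(\psi,v)$-periphery** if $\operatorname{Vol}(R)\le v/2$ and
$$\partial S\ge\psi\operatorname{Vol}(S\setminus R)\qquad\text{whenever }\operatorname{Vol}(S)\le v.$$
Except in case (d), we find one by the familiar method of repeatedly removing sparse cuts, as in [13].

**Lemma 3.** *In cases (a)–(e) of Theorem 1, within the stated times, one can find $\psi$ and a $(\psi,v)$-periphery, where $\psi$ is respectively*
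$$\Omega\!\left(\frac{H(v)}{\log n}\right),\quad\Omega\!\left(\frac{\phi_{1/4}}{\sqrt{\log n}}\right),\quad\Omega(\phi_{1/4}^2),\quad\frac\nu3,\quad\Omega\!\left(\frac{\phi_{1/4}}{\log^4n}\right).$$

*Proof.* Outside case (d), we grow $R$ from the empty set using a parameter $\eta$, and abandon the run if $\operatorname{Vol}(R)\ge v/2$. We try $\eta=1,\frac12,\frac14,\dots$ and keep the first run that finishes. We will show that runs with $\eta<\frac35H(v)$ always finish, so the retained value is $\eta=\Omega(H(v))$. The invariant is
$$\operatorname{Vol}(R)<v/2,\qquad\partial R\le\eta\operatorname{Vol}(R).\tag{1}$$

Suppose $\eta<H(v)$, and we add a set $S$ with $\operatorname{Vol}(S)\le v$ and $\partial S\le\eta\operatorname{Vol}(S\setminus R)$. The definition of $H(v)$ forces $\operatorname{Vol}(S)<v/2$. So $R\cup S$ has volume less than $v$ and boundary at most $\eta\operatorname{Vol}(R\cup S)$. Its volume is therefore less than $v/2$, and (1) is preserved.

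Write $w(S)=\operatorname{Vol}(S\setminus R)$. When $v=M/2$ and $\operatorname{Vol}(S)\le M/2$, we have
$$w(\bar S)\ge M/4\ge w(S)/2.\tag{2}$$

*(a)* On each tree of (T3), minimize $\operatorname{cut}_{\mathcal T}(S)/w(S)$ subject to $\operatorname{Vol}(S)\le v$. This is a dynamic program over the polynomially many pairs $(\operatorname{Vol}(S),w(S))$. The best set found minimizes $\partial S/w(S)$ within a factor $\alpha=O(\log n)$. If its ratio is at most $\eta$, add it to $R$ and repeat. Otherwise stop with $\psi=\eta/\alpha$.

*(b)* Proceed in the same way using (T1). By (2), the side of smaller volume minimizes $\partial S/w(S)$ within a factor $O(\sqrt{\log n})$.

*(c)* Apply (T2) to $K=V\setminus R$. If it returns $T$, add $T$ to $R$ and repeat. The new set has boundary at most $\partial R+e(T,K\setminus T)\le\eta\operatorname{Vol}(R\cup T)$ and volume less than $5M/8$. If its volume reached $M/4$, we would have $\phi_{1/4}\le5\eta/3$. So (1) is preserved when $\eta<\frac35\phi_{1/4}$. When no set is returned, (2) gives $\psi=\eta^2/10$.

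*(e)* Let $\alpha=O(\log^4n)$ be the factor in (T4). Root its tree at an internal node so that the leaves of every proper subtree have volume at most $M/2$. Call a tree edge *light* if its weight is at most $\eta$ times the volume below it. Let $R$ consist of the leaves below light edges. It is a disjoint union of sets $C$ with $\operatorname{Vol}(C)\le M/2$ and $\partial C\le\eta\operatorname{Vol}(C)$, so (1) holds when $\eta<\phi_{1/4}$.

A tree cut separating $S$ from $\bar S$ disconnects one of these two sets from the root. Each leaf of that set outside $R$ lies below a cut edge that is not light. Hence $\operatorname{cut}_{\mathcal T}(S)\ge\eta\min\{w(S),w(\bar S)\}$, and (2) gives $\psi=\eta/(2\alpha)$.

*(d)* Put $\Lambda_i=\lambda d_i+\gamma_i^+-\gamma_i^-$ and $\Lambda(S)=\sum_{i\in S}\Lambda_i$, and write $\pi=\operatorname{Vol}(S)/M$. Testing the dual constraint on $\mathbf 1_S-\pi\mathbf 1$, which is orthogonal to $d$, gives
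$$\partial S\ge(1-2\pi)\Lambda(S)+\pi^2\Lambda(V).\tag{3}$$
Also, $\sum_i\Lambda_ix_i\ge\nu$ whenever $\frac1{7M}\le x_i\le\frac7M$ and $d^{\mathsf T}x=1$. Take $x=\mathbf 1/M$, and then, for $\pi\ge\frac18$, take $x=\frac{\mathbf 1}{7M}+\frac{6\,\mathbf 1_S}{7\pi M}$. This gives
$$\Lambda(V)\ge\nu M,\qquad 6\Lambda(S)\ge\pi\,(7\nu M-\Lambda(V)).\tag{4}$$

Use one minimum cut to find a set $R$ minimizing
$$f(S)=\partial S+\tfrac34\Lambda(S)-\tfrac23\nu\operatorname{Vol}(S).$$
We claim that $f(S)>0$ when $\pi\ge\frac14$. For $\frac14\le\pi\le\frac78$, put $c=(\frac74-2\pi)/6\in[0,\pi]$. By (3) and (4),
$$\partial S+\tfrac34\Lambda(S)\ge\pi\bigl(7c\nu M+(\pi-c)\Lambda(V)\bigr)\ge(\tfrac74-\pi)\,\nu\operatorname{Vol}(S).$$
For $\pi>\frac78$, the left side is at least $\frac34\Lambda(V)\ge\frac34\nu M$. This is immediate if $\Lambda(S)\ge\Lambda(V)$, and otherwise (3) bounds it below by $(\frac34+(1-\pi)^2)\Lambda(V)$. The claim follows. Since $f(\emptyset)=0$, we have $\operatorname{Vol}(R)<M/4$.

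Sets with $\frac18\le\pi\le\frac12$ satisfy the periphery inequality because $\phi_{1/8}\ge\nu/2$. For $\pi<\frac18$, let $T=S\setminus R$ and $K=V\setminus R$. The inequality $f(R\cup T)\ge f(R)$ says that
$$e(T,K\setminus T)-e(T,R)+\tfrac34\Lambda(T)\ge\tfrac23\nu\operatorname{Vol}(T).$$
Moreover, $\frac34\Lambda(T)\le\partial T=e(T,K\setminus T)+e(T,R)$. This is trivial if $\Lambda(T)<0$ and follows from (3) otherwise. Therefore $\partial S\ge e(T,K\setminus T)\ge\frac\nu3\operatorname{Vol}(T)$. ∎

### 3.2 A height program for exact cuts

The following proposition is the main new step. It allows a set $X$ of vertices to be forced into the solution. For Theorem 1, $X$ will be empty.

**Proposition 4.** *Let $X\subseteq R\subseteq V$, and let $\delta,\psi,\rho,\sigma$ be positive rationals with $\sigma\le\rho\le\psi/21$. Suppose that*
$$\partial T\ge\psi\operatorname{Vol}(T\setminus R)\quad\text{whenever }\operatorname{Vol}(T\setminus R)\le\delta,\tag{5}$$
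$$\partial X+\sigma\operatorname{Vol}(R)\le\rho\delta.\tag{6}$$
*Then one can find in polynomial time a set $U$ minimizing $g_\sigma$ over*
$$\mathcal F=\{S\supseteq X:\operatorname{Vol}(S\setminus R)\le\delta\}.$$
*Moreover, every set $S$ with $S\cup U\in\mathcal F$ satisfies*
$$g_{\sigma'}(S\cap U)\le g_{\sigma'}(S)\qquad\text{for all }0\le\sigma'\le\sigma.\tag{7}$$

For $\kappa\in[\frac13,\frac12]$, define $h_\kappa:\mathbb Z\to\mathbb R$ by $h_\kappa(0)=0$ and $h_\kappa(x)=|x|-1+\kappa$ for $x\ne0$. It is convex, with increments
$$\Delta_\kappa(x)=h_\kappa(x+1)-h_\kappa(x)=\begin{cases}-1&x\le-2,\\-\kappa&x=-1,\\\kappa&x=0,\\1&x\ge1.\end{cases}$$
Given $Q\supseteq R$ and a threshold $\kappa_{ij}\in[\frac13,\frac12]$ on each edge, define
$$\mathcal E(p)=\sum_{\{i,j\}\in E}A_{ij}\,h_{\kappa_{ij}}(p_i-p_j)+2\rho\sum_{i\notin Q}d_ip_i-\sigma\sum_{i\in Q}d_ip_i.$$
The vertices outside $Q$ are the sinks from the outline. With $N=n+2$, the height program is
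$$\text{minimize }\mathcal E(p)\quad\text{subject to}\quad p\in\{0,\dots,N\}^V,\quad p_i=N\text{ for }i\in X.\tag{Heights}$$
Convexity of $h_\kappa$ gives
$$\mathcal E(p\vee p')+\mathcal E(p\wedge p')\le\mathcal E(p)+\mathcal E(p'),\tag{8}$$
where $\vee$ and $\wedge$ are the coordinatewise maximum and minimum. Hence there is a coordinatewise largest minimizer. Section 4 computes it with one minimum-cost flow.

> **Algorithm 1: ExactCut**
>
> *Input:* the data of Proposition 4 and a step $s\ge0$.
>
> 1. Set $Q=R$, and set $\kappa_{ij}=1/3$ on every edge.
> 2. Let $p$ be the largest minimizer of (Heights). Put $P=\{i:p_i>0\}$ and $K=V\setminus P$.
> 3. If $P\subseteq Q$, choose $\ell\in\{1,\dots,N-1\}$ that is not the height of any vertex, and **return** $U=\{i:p_i>\ell\}$.
> 4. Otherwise replace $Q$ by $Q\cup P$, add $s$ to the threshold of every edge inside $K$, and go to step 2.

The level $\ell$ exists because there are $n+1$ candidates. We take $s=0$ until Section 4. The next three lemmas concern a single round and hold for arbitrary thresholds in $[\frac13,\frac12]$.

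**Lemma 5 (the raised region is small).** *If $\operatorname{Vol}(Q\setminus R)\le\delta/3$, then*
$$\operatorname{Vol}(P\setminus R)\le\tfrac17\bigl(\delta+\operatorname{Vol}(Q\setminus R)\bigr).$$

*Proof.* Lower the heights on $Z=P\setminus X$ by one. The result is feasible. Edges from $Z$ to $K$ save at least $1/3$ per unit weight, and edges from $Z$ to $X$ cost at most 1 more. By optimality,
$$0\le-\tfrac13e(Z,K)+e(Z,X)-2\rho\operatorname{Vol}(P\setminus Q)+\sigma\operatorname{Vol}(Q).$$
Now $\partial P=e(Z,K)+e(X,K)$ and $\partial X=e(X,Z)+e(X,K)$. Using (6), we obtain
$$\tfrac13\partial P+2\rho\operatorname{Vol}(P\setminus Q)\le\partial X+\sigma\operatorname{Vol}(Q)\le\rho\bigl(\delta+\operatorname{Vol}(Q\setminus R)\bigr).$$
This first shows that $\operatorname{Vol}(P\setminus Q)\le2\delta/3$, so $\operatorname{Vol}(P\setminus R)\le\delta$. We may therefore apply (5), which gives
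$$\psi\operatorname{Vol}(P\setminus R)\le\partial P\le3\rho\bigl(\delta+\operatorname{Vol}(Q\setminus R)\bigr).$$
Finally, $3\rho/\psi\le1/7$. ∎

Inequality (5) counts all edges leaving a set. For subsets of $K$, we need expansion using only the edges inside $K$.

**Lemma 6 (the zero level expands).** *If $T\subseteq K$ and $\operatorname{Vol}(T\setminus R)\le\delta$, then*
$$e(T,K\setminus T)\ge\tfrac27\psi\operatorname{Vol}(T\setminus Q).$$

*Proof.* Raise the heights on $T$ by one. By optimality,
$$0\le\tfrac12e(T,K\setminus T)-\tfrac13e(T,P)+2\rho\operatorname{Vol}(T\setminus Q).$$
Substitute $e(T,P)=\partial T-e(T,K\setminus T)$. Using (5) and $R\subseteq Q$, we get
$$\tfrac56e(T,K\setminus T)\ge\left(\tfrac13\psi-2\rho\right)\operatorname{Vol}(T\setminus Q)\ge\tfrac5{21}\psi\operatorname{Vol}(T\setminus Q).\qquad∎$$

**Lemma 7 (exactness).** *If $P\subseteq Q$, then the set $U$ in step 3 satisfies $g_\sigma(U)\le g_\sigma(S)$ for every $S\in\mathcal F$.*

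*Proof.* Put $q=p-\mathbf 1_U$. Level $\ell$ is empty, so the heights differ by at least two across every edge leaving $U$. Since $U\subseteq Q$, we have the identity
$$\mathcal E(q)=\mathcal E(p)-g_\sigma(U).$$
The vector $q$ takes values in $\{0,\dots,N-1\}$, equals $N-1$ on $X$, and vanishes on $K$. Hence $q+\mathbf 1_S$ is feasible.

Let $T=S\cap K$. Because $P\subseteq Q$, we have $S\setminus Q=T\setminus Q$. Adding $\mathbf 1_S$ to $q$ costs at most 1 per unit weight on edges leaving $S$, and at most $1/2$ on those between $T$ and $K\setminus T$. Thus
$$\mathcal E(q+\mathbf 1_S)\le\mathcal E(q)+g_\sigma(S)-\tfrac12e(T,K\setminus T)+(2\rho+\sigma)\operatorname{Vol}(T\setminus Q).$$
By Lemma 6 and $\psi/7\ge3\rho\ge2\rho+\sigma$, the last two terms have nonpositive sum. Therefore
$$\mathcal E(p)\le\mathcal E(q+\mathbf 1_S)\le\mathcal E(p)-g_\sigma(U)+g_\sigma(S).\qquad∎$$

*Proof of Proposition 4.* We first show that the heights increase from round to round, by a standard lattice argument [24]. Let $p,p'$ be consecutive solutions, with energies $\mathcal E,\mathcal E'$. By (8) and the optimality of $p$, we have $\mathcal E(p\vee p')\le\mathcal E(p')$. Since $s=0$, the difference $\mathcal E'-\mathcal E$ is linear with nonpositive coefficients. Hence $\mathcal E'(p\vee p')\le\mathcal E'(p')$. As $p'$ is the largest minimizer, $p'\ge p$.

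It follows that step 4 always sets $Q$ to $R\cup P$. By Lemma 5 and induction, $\operatorname{Vol}(Q\setminus R)\le4\delta/21<\delta/3$ throughout. The set $Q$ grows in every round except the last, so there are at most $n+1$ rounds. The output satisfies $X\subseteq U\subseteq Q$, so it lies in $\mathcal F$. It is optimal by Lemma 7.

If $S\cup U\in\mathcal F$ and $\sigma'\le\sigma$, then submodularity gives
$$g_{\sigma'}(S)-g_{\sigma'}(S\cap U)\ge g_{\sigma'}(S\cup U)-g_{\sigma'}(U)\ge g_\sigma(S\cup U)-g_\sigma(U)\ge0.$$
This is (7). ∎

### 3.3 Establishing the exact profile

Let $R$ be a $(\psi,v)$-periphery and let $0<\sigma_0\le\psi/21$. Apply Proposition 4 with $X=\emptyset$, $\delta=v/2$ and $\rho=\sigma=\sigma_0$. Both hypotheses follow from the definition of a periphery. The output $U$ has volume at most $v$.

Fix $\sigma'\le\sigma_0$, and let $S$ minimize $g_{\sigma'}$ among sets of volume at most $v$. Comparison with the empty set shows that both $\partial S$ and $\partial U$ are at most $\sigma_0v$. Each of $S$ and $U$ therefore has volume at most $v/21$ outside $R$. So $S\cup U\in\mathcal F$, and by (7), $S\cap U$ is also a minimizer.

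Thus, for all slopes up to $\sigma_0$, it suffices to minimize over subsets of $U$. Contract $V\setminus U$ to a sink, and join a source to each $i\in U$ with capacity $\sigma'd_i$. The cut associated with $S\subseteq U$ has capacity $g_{\sigma'}(S)+\sigma'\operatorname{Vol}(U)$. This is a monotone parametric cut problem. Its largest minimizers are nested, and they and their breakpoints can be computed in polynomial time [7]. They form an exact profile.

Taking $\sigma_0=\psi/21$ in Lemma 3 proves Theorem 1(a)–(d). We finish (e) in Section 4.

### 3.4 Profiles that fall again

A network may have several cores, with its best cut running between them. The profile then rises and falls again, and the optimum lies beyond the rise. Proposition 4 also applies in this situation.

**Theorem 8.** *Let $0<\mu\le1/8$. In time $2^{1/\mu}\operatorname{poly}(n,1/\mu)$ one can compute a number*
$$\sigma_1=\Omega\!\left(\frac{\mu^2}{\log(1/\mu)}\cdot\frac{H(2\mu M)}{\sqrt{\log n}}\right)$$
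*and a list of at most $2^{1/\mu}$ sets with the following property. For every $S$ with $\partial S\le\sigma_1M$, some listed set $W$ satisfies*
$$\operatorname{Vol}(S\triangle W)\le2\mu M,\qquad g_\sigma(S\cap W)\le g_\sigma(S)\quad\text{for all }0\le\sigma\le\sigma_1.$$
*If $\phi(G)<\sigma_1$, one can find in the same time a cut of conductance at most $\frac{1+4\mu}{1-4\mu}\phi(G)$. This cut is exactly optimal if some optimal set has volume at most $(\frac12-2\mu)M$.*

*Proof.* **Finding the cores.** Start with the single piece $V$ and a parameter $\eta$. Apply (T1), with weights $d$, to the subgraph induced by any piece of volume at least $\mu M$. Split the piece if the cut found has ratio at most $\eta$. At the end, call the pieces of volume at least $\mu M$ *cores*, and let $R$ be the union of the other pieces.

Charge each split to the side of smaller volume. A vertex is charged at most $\log_2(2/\mu)$ times, so the total weight cut is at most $\eta M\log_2(2/\mu)$. If $\operatorname{Vol}(R)\ge\mu M$, then some union of small pieces has volume in $[\mu M,2\mu M]$. This forces $H(2\mu M)\le\eta\log_2(2/\mu)/\mu$.

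By trying $\eta=1,\frac12,\dots$, we therefore obtain $\operatorname{Vol}(R)<\mu M$ with $\eta\ge\mu H(2\mu M)/(2\log_2(2/\mu))$. There are at most $1/\mu$ cores. For $\psi=\eta/O(\sqrt{\log n})$, every set $S$ satisfies
$$\partial S\ge\psi\sum_{\text{cores }C}\min\{\operatorname{Vol}(C\cap S),\operatorname{Vol}(C\setminus S)\}.\tag{9}$$

**Building the list.** Put $\sigma_1=\mu\psi/252$, $\rho=\psi/21$ and $\delta=\mu M/4$. Also put $t=\sigma_1M/\psi=\mu M/252$. Consider each division of the cores into two groups, with unions $C^+$ and $C^-$, and define
$$\operatorname{dist}(S)=\operatorname{Vol}(C^+\setminus S)+\operatorname{Vol}(C^-\cap S).$$
Use a minimum cut to find $X$ minimizing $\partial X+\psi\operatorname{dist}(X)$. Skip this division if the minimum exceeds $2\sigma_1M$. Otherwise $\operatorname{dist}(X)\le2t\le\delta$.

Let $R'=(V\setminus C^-)\cup X$. If $\operatorname{Vol}(T\setminus R')\le\delta$, then $\operatorname{Vol}(T\cap C^-)\le\mu M/2$. So $T$ contains at most half of each core in $C^-$, and (9) gives
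$$\partial T\ge\psi\operatorname{Vol}(T\cap C^-).\tag{10}$$
This verifies (5) for $R'$. Condition (6) holds because $\partial X+\sigma_1\operatorname{Vol}(R')\le3\sigma_1M=\rho\delta$. Apply Proposition 4 at slope $\sigma_1$, and list its output $W$. From $g_{\sigma_1}(W)\le g_{\sigma_1}(X)$ we get $\partial W\le3\sigma_1M$. Then (10) gives $\operatorname{Vol}(W\cap C^-)\le3t$. Since $X\subseteq W$, we have $\operatorname{dist}(W)\le5t$.

Now suppose $\partial S\le\sigma_1M$. Let $C^+$ consist of the cores with more than half their volume in $S$. By (9), $\operatorname{dist}(S)\le t$, so this division is not skipped. For its set $W$,
$$\operatorname{Vol}\bigl((S\cup W)\setminus R'\bigr)\le4t\le\delta,$$
and (7) applies. Also, $\operatorname{Vol}(S\triangle W)\le\operatorname{Vol}(R)+6t\le2\mu M$.

**Minimum conductance.** For each nonempty listed $W\ne V$, minimize $\partial U/\operatorname{Vol}(U)$ over nonempty $U\subseteq W$ by parametric flow. Return the resulting cut of least conductance.

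Let $S$ be optimal with $\operatorname{Vol}(S)\le M/2$, and let $W$ be its listed set. For every $\sigma\in(\phi(G),\sigma_1]$ we have $g_\sigma(S\cap W)\le g_\sigma(S)<0$. Hence the set $U$ found in $W$ has $\partial U/\operatorname{Vol}(U)\le\phi(G)$. Both claims now follow from $\operatorname{Vol}(U)\le\operatorname{Vol}(S)+2\mu M$. ∎

For fixed $\mu$, the required gap is $O(\sqrt{\log n})$, as in [3]. Our dependence on $\mu$ is worse than theirs.

## 4 Methods

**Solving the height program.** The program is a convex dual network flow problem [1]. Write $(x)_+=\max\{x,0\}$. On the integers,
$$h_\kappa(x)=\kappa(x)_++\kappa(-x)_++(1-\kappa)(x-1)_++(1-\kappa)(-x-1)_+.$$
Add a ground vertex with $p_0=0$. Up to a constant, the linear terms of $\mathcal E$ are nonnegative multiples of $(p_i-p_0)_+$ and $(p_0-p_i+N)_+$. The constraints can be enforced by terms of the same type with large coefficients. Adding a sufficiently small multiple of $\sum_i(p_0-p_i+N)_+$ selects the largest minimizer.

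The objective is then a sum of $O(m)$ terms $u\,(p_i-p_j-c)_+$, with $u\ge0$ and $c$ an integer. Minimizing it is the linear programming dual of a minimum-cost circulation that has one arc $(i,j)$ of capacity $u$ and cost $c$ for each term. Shortest paths in the residual network of an optimal circulation give optimal integer heights.

In case (e), we round $\psi$ down to a power of two. All data are then polynomially bounded integers after scaling, so each round takes time $m^{1+o(1)}$ by (T5).

**Reducing the number of rounds.** With $s=0$, we have only bounded the number of rounds by $n+1$. Slowly raising the thresholds inside $K$ forces geometric convergence.

**Lemma 9.** *Let $J=\lfloor\log_2M\rfloor+1$. In Proposition 4, suppose also that $\psi\ge126J\rho$. Then Algorithm 1 with $s=1/(6J)$ returns a set with the stated properties within $J+1$ rounds.*

*Proof.* Number the rounds from 0. Through round $J$, all thresholds lie in $[\frac13,\frac12]$. Consider two consecutive rounds, and mark the later one with primes. Put $Z=\{i:p'_i>p_i\}$ and $T=Z\cap K=P'\setminus P$. Both $p+\mathbf 1_Z$ and $p'-\mathbf 1_Z$ are feasible, so
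$$0\le[\mathcal E(p+\mathbf 1_Z)-\mathcal E(p)]+[\mathcal E'(p'-\mathbf 1_Z)-\mathcal E'(p')].$$
The linear terms contribute at most $3\rho\operatorname{Vol}(Q'\setminus Q)$.

For an edge with $i\in Z$ and $j\notin Z$, put $x=p_i-p_j$ and $x'=p'_i-p'_j$. Then $x'-1\ge x$, and the edge contributes
$$A_{ij}\bigl[\Delta_{\kappa_{ij}}(x)-\Delta_{\kappa'_{ij}}(x'-1)\bigr].$$
If its threshold is unchanged, this is nonpositive by convexity. Otherwise both ends lie in $K$, so $x=0$ and the contribution is at most $-sA_{ij}$. Hence
$$s\,e(T,K\setminus T)\le3\rho\operatorname{Vol}(P\setminus Q).\tag{11}$$

Let $y_r$ be $\operatorname{Vol}(P\setminus Q)$ in round $r$. Lemma 5 gives $y_0\le\delta/7$. Suppose that $y_i\le2^{-i}y_0$ for all $i\le r<J$, and that round $r$ does not terminate. Then $\operatorname{Vol}(Q'\setminus R)\le2\delta/7<\delta/3$. Lemma 5 gives $\operatorname{Vol}(P'\setminus R)\le\delta$, so Lemma 6 applies to $T$ in round $r$. Since $T\setminus Q=P'\setminus Q'$, inequality (11) yields
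$$y_{r+1}\le\frac{21\rho}{2s\psi}\,y_r\le\frac{y_r}{2}.$$
The $y_r$ are integers and $y_0<2^J$, so the algorithm stops by round $J$. We have kept $\operatorname{Vol}(Q\setminus R)<\delta/3$, so the output lies in $\mathcal F$. Lemma 7 and the proof of (7) apply unchanged. ∎

**Finding all breakpoints.** We solve the parametric problem of Section 3.3 by the usual bisection with contraction. Suppose the largest minimizers $S\subseteq S'$ at the ends of an interval of slopes are known. If they coincide, discard the interval. Otherwise, solve at its midpoint after contracting $S$ into the source and $V\setminus S'$ into the sink, and recurse on both halves.

At a fixed depth the sets $S'\setminus S$ are disjoint, so the instances have total size $O(m)$. Breakpoints are fractions with denominators at most $M$, so distinct ones differ by at least $M^{-2}$. After $O(\log M)$ levels, each remaining interval contains one breakpoint, which equals $(\partial S'-\partial S)/\operatorname{Vol}(S'\setminus S)$. The total time is $m^{1+o(1)}$.

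Together with Lemma 3(e) and Lemma 9, the choice $\sigma_0=\psi/(126J)$ proves Theorem 1(e). This completes the proof of Theorem 1.

## 5 Limits of Exact Computation

### 5.1 The size of the rise

Call an algorithm *robust for rise $r(n)$* if it always outputs either $\phi(G)$ or "unknown", and outputs $\phi(G)$ whenever $\phi_{1/4}\ge r(n)\phi(G)$. Theorem 1(b) and Lemma 2 give such an algorithm for $r(n)=O(\sqrt{\log n})$.

**Proposition 10.** *Let $r(n)\ge1$ be polynomially bounded. A polynomial-time algorithm that is robust for rise $r(n)$ yields a polynomial-time estimate of the conductance of every $n$-vertex graph within a factor $4r(n+2)$.*

*Proof.* Let $G_0$ have conductance $\varphi$, and put $r=r(n+2)$. For $t=1,2,4,\dots$, form $G_t$ as follows. Multiply all weights by $2t+2$. At one vertex $z$, attach a path $z,y,y'$ with edge weights $1$ and $t$.

Keeping $y,y'$ on the side of $z$ shows that $\phi(G_t)\le\varphi$. The path adds volume $2t+2$, so every cut that splits $V(G_0)$ has conductance at least $\varphi/2$. The other cuts have smaller side $\{y\}$, $\{y'\}$ or $\{y,y'\}$. Each holds less than a quarter of the volume, and their conductances are $1$, $1$ and $1/(2t+1)$.

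Some polynomially bounded $t$ satisfies $\frac{\varphi}{4r}\le\frac1{2t+1}\le\frac{\varphi}{2r}$. For this $t$, we have $\phi(G_t)=1/(2t+1)$ and $\phi_{1/4}(G_t)\ge r\phi(G_t)$, so the algorithm must answer. The largest answer over all $t$ therefore lies in $[\varphi/(4r),\varphi]$. ∎

### 5.2 Sizes between the corners

**Proposition 11.** *Given $G$ and $\mu$, it is NP-hard to compute $\phi_\mu$, even when $\phi_{1/4}\ge1/2$ and $\phi_\mu\le1/n$.*

*Proof.* We reduce from minimum bisection [8]. Let $G_0$ be unweighted, with an even number $h$ of vertices and cut function $\partial_0$. Put $q=5h^2$, $w=10hq$ and $u=2w+q$. Give the edges of $G_0$ weight 2, and add the following.

* Add vertices $z,z'$, joined with weight $10uh$.
* Join each vertex $i$ of $G_0$ to $z$ with weight $q$, and to a new twin $i'$ with weight $w-\deg_{G_0}(i)$. The block $\{i,i'\}$ has volume $u$.
* Add a block $\{y,y'\}$ with internal weight $uh/2-1$, and join $y$ to $z$ with weight 2. This block has volume $uh$.

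Then $n=2h+4$ and $22uh\le M\le23uh$. Set $\mu M=3uh/2$.

Consider sets of volume at most $M/2$. None contains both $z$ and $z'$. A set containing one of them has conductance at least $1/2$, and a set containing neither has volume at most $2uh<M/4$. Hence $\phi_{1/4}\ge1/2$. A set that contains neither and splits a block has conductance at least $(w-h)/(2uh)\ge1/(8h)$.

Every remaining set of volume at least $\mu M$ consists of $\{y,y'\}$ and the blocks of some $T\subseteq V(G_0)$ with $t=|T|\ge h/2$. Its conductance is
$$\frac1u\left(\frac{qt}{h+t}+\frac{2+2\partial_0T}{h+t}\right).$$
The first term in parentheses grows by at least $q/(4h)>h$ with each increase in $t$, while the second always lies in $[0,h]$. So the minimum occurs when $t=h/2$ and $T$ is a minimum bisection. Its value is at most $q/w=1/(10h)$, which is below both $1/(8h)$ and $1/n$. This value is therefore $\phi_\mu$, and it determines the bisection width. ∎

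## 6 Discussion and Future Work

A sufficiently large rise in the community profile makes the best community, and the convex envelope up to a corresponding slope, exactly computable. Approximation is needed only once, to locate a periphery. Its quality affects how far the exact profile extends, and has no effect on the accuracy of the corners found.

We have not implemented the algorithm or optimized its constants. The rises seen in data are finite, so the useful range on a given network will depend on those constants and on the periphery found. A natural experiment is to feed one dual point from the solver of [12] into Lemma 3(d).

Three theoretical questions remain. First, Proposition 10 concerns algorithms that never give a wrong answer. It does not rule out an algorithm that is only required to be correct when the profile rises by a large constant. Second, our optimal sets may be disconnected, as the definition of $\mu$-conductance allows, and we do not know an analogous result for connected communities. Third, the envelope does not describe the falling part of the profile to the left of its minimum. That part is a small-set expansion problem, and it appears to need different ideas.
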